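# The Round Complexity of Crash-Tolerant Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents holds a convex cost function, and up to $f$ agents may crash. Su and Vaidya asked the survivors to agree on a minimizer of a weighted sum in which all survivors have the same weight and no crashed agent has more. They solved this problem asymptotically for functions of one variable.

We determine, up to polylogarithmic factors, how many synchronous rounds are needed to reach accuracy $\epsilon$ in high dimension with polynomially many gradient evaluations. The result covers every $f<n/3$, and smooth or non-smooth costs with or without strong convexity.

Crashes multiply the fault-free round complexity, by a factor that reaches $f+1$ at high accuracy. When a constant fraction of a large system may crash, the optimal rates themselves change. Smooth convex costs need $\epsilon^{-3/2}$ rounds in place of $\epsilon^{-1/2}$. Smooth strongly convex costs need $\epsilon^{-1/4}$ rounds in place of $\log(1/\epsilon)$.

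The lower bound holds for randomized algorithms with messages of unlimited size, against a crash pattern fixed in advance. The matching algorithm works in every dimension, and gives each crashed agent either full weight or none.

## 1 System Model and Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over a complete network. At most $f$ of them crash. We take $n\ge2$ and, following [15], $n>3f$. The agents that crash form the set $\mathcal F$, and $\mathcal N=\mathcal V\setminus\mathcal F$.

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Fix $L\in[1,\infty]$, $\mu\in[0,\frac12]$ and $\epsilon\in(0,\frac18]$. A function on $B$ is *admissible* if it is 1-Lipschitz and $\mu$-strongly convex and, when $L<\infty$, it is $L$-smooth (its gradient is $L$-Lipschitz). Agent $i$ holds an admissible function $h_i$, which it accesses by *queries*. A query at $x\in B$ returns $h_i(x)$ and a subgradient of norm at most 1, namely the gradient if $h_i$ is differentiable.

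In each round, every live agent makes a sequence of adaptive queries and then sends arbitrary messages. In the round in which an agent crashes, any subset of its messages may be delivered. The functions and the crash pattern are chosen before the execution. An algorithm, possibly randomized, has *budget* $Q\ge1$ if each agent makes at most $Q$ queries in total. The agents output after $T\ge1$ rounds.

As in [15], a *valid function* is one of the form

$$
p=\frac{\sum_{i\in\mathcal N}h_i+\sum_{i\in\mathcal F}\alpha_ih_i}{|\mathcal N|+\sum_{i\in\mathcal F}\alpha_i},\qquad 0\le\alpha_i\le1 .
$$

A point $x\in B$ is an *$\epsilon$-optimum* of $p$ if $p(x)\le\min_Bp+\epsilon$. We study the finite-time, $d$-dimensional form of Problem 1 of [15].

> **Problem 1.** The agents in $\mathcal N$ must output a common point that is an $\epsilon$-optimum of some valid function.

Define

$$
\bar\mu=\max\{\mu,\epsilon\},\quad \bar L=\min\{L,1/\epsilon\},\quad \kappa=\bar L/\bar\mu,\quad \eta=\sqrt{\bar\mu\epsilon},\quad \Delta=\max\{\eta,\sqrt{\eta/\kappa}\},
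$$

$$
m=\min\Big\{f,\ \frac{f}{n\Delta}\Big\},\qquad T^*=\sqrt\kappa\,(1+m).
$$

Up to logarithmic factors, $\sqrt\kappa$ is the fault-free round complexity, and $\Delta$ is the fraction of the agents that one run of that length can afford to lose. The definitions give

$$
\epsilon\le\eta\le\Delta\le\bar\mu,\qquad \eta\le\kappa\Delta^2\le1. \tag{1}
$$

Our results are these.

- (Theorem 1) In every dimension, $O(T^*\log(1/\epsilon))$ rounds and a budget polynomial in $n/\epsilon$ suffice to solve Problem 1 with probability $1-\epsilon$.
- (Theorem 2) Once $d$ exceeds a fixed polynomial in $nQ/\epsilon$, every algorithm with budget $Q$ needs $\Omega\big(T^*/\log^{10}(nQ/\epsilon)\big)$ rounds.
- (Corollary 1) For deterministic algorithms, the corresponding complexity is $T^*+f$.

The table gives $T^*$ in the four standard settings. Logarithmic factors are omitted, and the last column assumes $1/\epsilon\le n\le\mathrm{poly}(1/\epsilon)$.

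| Costs | $f=0$ | $f=\Theta(n)$ |
|---|---|---|
| $L=1$, $\mu=0$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/2}$ |
| $L=1$, $\mu\ge\epsilon$ | $\mu^{-1/2}$ | $\mu^{-5/4}\epsilon^{-1/4}$ |
| $L=\infty$, $\mu=0$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| $L=\infty$, $\mu\ge\epsilon$ | $(\mu\epsilon)^{-1/2}$ | $(\mu\epsilon)^{-1}$ |

For smooth convex costs, the best error after $T$ rounds thus deteriorates from $T^{-2}$ to $T^{-2/3}$. This is slower than the rate of unaccelerated gradient descent without faults.

Section 2 reviews earlier work. Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 discusses the roles of the dimension and the budget.

## 2 Related Work

Su and Vaidya [15] introduced Problem 1 and proved asymptotic convergence of two iterative algorithms for scalar costs with Lipschitz derivatives. They gave no rates, and asked whether smoothness is needed. Their companion reports treat Byzantine faults [14] and directed networks [16], also for scalar costs.

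Without faults, Arjevani and Shamir [1] proved lower bounds matching the middle column of the table, under a structural assumption on the algorithm. They also suggested Moreau smoothing for the non-smooth upper bounds. Scaman et al. [13] studied optimal rates on general networks.

Client departures have been studied in federated learning. Ruan et al. [12] compare keeping a departed client in the objective with removing it. Gu et al. [8] substitute stored gradients for those of unavailable clients. Kuruzov and Murzina [9] represent a departed node by a surrogate built at an anchor point. We know of no earlier lower bound showing that crashes change the optimal rate when crashed agents may be freely reweighted or discarded. Chen et al. [4] showed that crashes increase the bit complexity of computing a sum in general networks, under a similar correctness condition.

Restarting is a standard tool in non-stationary optimization [3]. There the adversary can introduce new functions over time. Here every function is available from the first round, so a lower bound must also defeat precomputation.

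We borrow several ingredients. The algorithm uses Nesterov's method [11] with inexact gradients (compare [6]), stored gradients as in [8], and agreement by random priorities [5]. The lower bound uses Nesterov's chain [11], split between two kinds of agents as in [1]. Its links have flat regions and randomly hidden variables, as in Woodworth and Srebro [17]. The binary decomposition in Section 4.1 is that of Fenwick trees [7]. What is new is the mechanism by which successive crashes select the chain that must be traversed, whatever weights the crashed agents receive.

## 3 Accelerated Optimization with Crash Faults

### 3.1 Algorithm 1: Restarts with Stored Gradients

Each agent first smooths its function. If $L\le1/\epsilon$, let $\hat h_i(x)=h_i(x)+\frac\epsilon4\|x\|^2$. Otherwise let

$$
\hat h_i(x)=\min_{u\in B}\Big\{h_i(u)+\frac{\|x-u\|^2}{2\epsilon}\Big\}+\frac\epsilon4\|x\|^2 .
$$

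**Lemma 1.** *On $B$, the function $\hat h_i$ is 2-Lipschitz, $\frac{\bar\mu}2$-strongly convex and $2\bar L$-smooth, and $-\frac\epsilon2\le\hat h_i-h_i\le\frac\epsilon4$. Its gradient at a point can be computed within $\Delta/30$ using $\mathrm{poly}(1/\epsilon)$ queries. If $L\le1/\epsilon$, one query gives it exactly.*

Let $\theta=1/(2\sqrt\kappa)$ and $J=\lceil4\sqrt\kappa\ln(500/\epsilon)\rceil$. For a closed convex set $X\subseteq B$, let $\Pi_X$ denote projection onto $X$. Given $x_0\in X$, the procedure $\mathrm{AGM}(X,x_0)$ starts from $x=z=x_0$, performs the following update $J$ times, and returns $x$:

$$
y=\frac{x+\theta z}{1+\theta},\qquad z^+=\Pi_X\Big((1-\theta)z+\theta y-\frac{2\theta}{\bar\mu}g\Big),\qquad x^+=(1-\theta)x+\theta z^+ .
$$

Here $g$ is an estimate of the gradient at $y$. All of these points lie in $X$.

**Lemma 2.** *Let $P$ be an average of some of the $\hat h_i$. If $\|g-\nabla P(y)\|\le\chi$ in every iteration, then the output satisfies $P(x)-\min_XP\le4\chi^2/\bar\mu+\epsilon/100$.*

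Lemmas 1 and 2 are proved in Appendices A and B.

An agent *polls* a point $y$ by sending it to all agents. Each live agent $i$ replies with $\nabla\hat h_i(y)$, computed as in Lemma 1. A poll takes two rounds. Let $\pi\in(0,1)$ be the allowed probability of disagreement.

---

**Algorithm 1** for agent $j$. Answer all polls. Run $\lfloor30m\rfloor+1$ epochs, each consisting of Steps 1–4, and then run Step 5.

**Step 1:** Compute $x^\circ=\mathrm{AGM}(B,0)$. To obtain $g$, poll $y$ and average the replies.

**Step 2:** Poll $x^\circ$. Let $S$ be the set of agents that reply, and store their replies.

**Step 3:** If $\kappa\eta\ge1$, set $\hat x=x^\circ$. Otherwise set $\hat x=\mathrm{AGM}(X,x^\circ)$, where $X=\{x\in B:\|x-x^\circ\|\le\Delta/\bar\mu\}$. To obtain $g$, poll $y$ and average over $S$, using the stored reply of each member that stays silent.

**Step 4:** Call the epoch *quiet* if at most $\Delta n/30$ agents answered its first poll but not its last. If it is quiet, adopt $\hat x$ as the candidate.

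**Step 5:** In each of $\lceil\log_3(1/\pi)\rceil$ rounds, send the candidate to all agents with a fresh uniform priority in $[0,1]$, and adopt the received candidate of highest priority. Then output the candidate.

---

Losing a fraction $\Delta$ of the agents perturbs the gradients in Step 1 by $O(\Delta)$. The stored replies in Step 3 reduce the perturbation to $O(\kappa\Delta^2)$. This gain is the source of the exponent $1/4$ in the table.

### 3.2 Correctness of Algorithm 1

**Lemma 3.** *In a quiet epoch, $\hat x$ is an $\epsilon$-optimum of $\frac1{|S|}\sum_{i\in S}h_i$.*

*Proof.* An agent that misses a poll of a live agent has crashed. The sets of responders therefore decrease over time, and each contains $\mathcal N$. Let $P$ be the average of the $\hat h_i$ over $S$, and let $x^*$ minimize $P$ on $B$. By Lemma 1, it suffices to show that $P(\hat x)-P(x^*)\le\epsilon/4$.

Let $R\supseteq S$ be the responders to a poll in Step 1. Then $|R\setminus S|/|R|\le\Delta/20$. Gradients have norm at most 2, so

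$$
\|g-\nabla P(y)\|\le\frac{4\Delta}{20}+\frac\Delta{30}=\frac{7\Delta}{30}.
$$

Since $\epsilon\le\Delta^2/\bar\mu$, Lemma 2 gives

$$
P(x^\circ)-P(x^*)\le\frac{\Delta^2}{4\bar\mu}. \tag{2}
$$

**Case (i): $\kappa\eta\ge1$.** Here $\Delta=\eta$, and the right side of (2) equals $\epsilon/4$.

**Case (ii): $\kappa\eta<1$.** Here $\kappa\Delta^2=\eta$. The replies are exact, because $\bar L=1/\epsilon$ would give $\kappa\eta=1/\eta>1$. By (2) and strong convexity, $x^*\in X$. On $X$, a stored reply differs from the true gradient by at most $2\bar L\Delta/\bar\mu=2\kappa\Delta$. Stored replies are used for at most a fraction $\Delta/20$ of $S$, so the error in Step 3 is at most $\eta/10$. Lemma 2 gives $P(\hat x)-P(x^*)\le\epsilon/25+\epsilon/100<\epsilon/4$. $\square$

**Theorem 1.** *Algorithm 1 has budget $\mathrm{poly}(n/\epsilon)$ and uses $O(T^*\log(1/\epsilon)+\log(1/\pi))$ rounds. Every output is an $\epsilon$-optimum of $\frac1{|S|}\sum_{i\in S}h_i$ for some $S\supseteq\mathcal N$. With probability at least $1-\pi$, all outputs are equal.*

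*Proof.* An epoch that is not quiet loses at least $\max\{1,\Delta n/30\}$ responders. Each agent therefore sees at most $30m$ such epochs, and every agent that reaches Step 5 has a candidate. Lemma 3 applies to all candidates, including those of agents that crash later.

In each round of Step 5, the highest priority belongs to a member of $\mathcal N$ with probability at least $2/3$, independently of the other rounds. Once this happens, all live agents hold the same candidate for the rest of the execution. Finally, each agent makes at most $2J+1$ polls per epoch, which gives the bounds on rounds and queries. $\square$

## 4 Optimality of Algorithm 1

The hard instance contains a secret variable $s$ that is bounded away from zero at the minimizer of every valid function. The location of $s$ can be learned only by following a *chain* of $K$ hidden variables, one per round, and then querying certain agents. There are too many chains to explore in advance. A batch of crashes identifies a useful chain, but the agents that could reveal $s$ at its end are gone after the next batch, just before the end is reached.

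The main difficulty is that the weights $\alpha_i$ are arbitrary. They can undo old crashes, or fade them in so gradually that no batch stands out. We handle this by making the objective perform a binary search over the batches.

### 4.1 The Hard Instance

Let $C_1,C_2$ be large absolute constants. The letters $c,C$ denote positive absolute constants, independent of $C_1$ and $C_2$, that may change from line to line. Put

$$
k=\lceil C_1\ln(nQ/\epsilon)\rceil,\qquad\sigma=C_2k^4,\qquad\delta=\sigma\Delta .
$$

Assume until Section 4.4 that $\delta\le\frac12$. Define

$$
\mu_1=\max\{\mu,\delta\},\qquad\nu=\max\{10\mu_1/\bar L,\ \delta^2\},\qquad K=\lceil\nu^{-1/2}\rceil+1,\qquad n_0=\lceil\delta n\rceil,
$$

$$
\beta=\frac{2^9\nu kn}{n_0},\qquad\Lambda=\frac{2^{11}\nu k}\delta,\qquad r=\frac\nu{12\mu_1\Lambda}=\frac{\delta}{12\cdot2^{11}k\mu_1},\qquad\tau=\frac{\delta^3}\sigma .
$$

These definitions and (1) imply

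$$
\delta\le\mu_1\le\min\{\tfrac12,\sigma\bar\mu\},\quad\delta^2\le\nu\le10\mu_1\le5,\quad\nu K^2\le30,\quad2\le K\le\tfrac2\delta,\quad\beta\le\tfrac\Lambda4. \tag{3}
$$

Let $H\ge0$ be the largest integer with $kn_0H2^H\le f$, and let $M=2^H$. For large $C_1$ we have $H+1\le k$.

**Gates.** Let $\mathrm{low}(t)$ be the largest power of 2 dividing $t$. For $1\le t<M$, *group* $t$ consists of $2k$ *cells* $(t,j,e)$, where $1\le j\le k$ and $e\in\{0,1\}$. Each of these cells is a set of $n_0\,\mathrm{low}(t)$ agents. All cells are disjoint, and together they contain $kn_0HM\le f$ agents.

Fix a code of $\lceil\exp(k/8)\rceil$ words in $\{0,1\}^k$ with pairwise Hamming distance at least $k/4$. It can be chosen greedily, since by Hoeffding's inequality a ball of radius $k/4$ contains at most $2^k\exp(-k/8)$ words. Each codeword $\omega$ defines a *gate* of group $t$, namely the union of the cells $(t,j,\omega_j)$ for $1\le j\le k$. There is also a special gate $A_0$, which contains no cells.

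**Crashes.** For each group $t$, choose a *true gate* $A_t$ independently and uniformly. The other gates of the group are *false*. Let $\rho_t=t(K-1)$. The agents in $A_t$ complete round $\rho_t$ and then crash. No other agent crashes.

**Variables.** There is a variable $a_Z$ for each cell $Z$ and a variable $b_A$ for each gate $A$. These occupy fixed coordinates of $\mathbb R^d$. The *hidden* variables are $s$ and, for each gate $A$, the variables $y_{A,1},\dots,y_{A,K}$. They occupy distinct, uniformly random positions among the remaining coordinates. Let $D$ be the number of coordinates left unused.

**Routes.** For $0\le\ell<M$, let $I(\ell)$ be the set of positive integers obtained by zeroing the $j$ lowest bits of $\ell$, for some $j\ge0$. For example, $I(13)=\{8,12,13\}$. Then $|I(\ell)|\le H$ and $\sum_{t\in I(\ell)}\mathrm{low}(t)=\ell$.

A *route of length $\ell$* consists of $A_0$ and one gate from each group $t\in I(\ell)$. We identify it with the 0/1 vector $(a,b)$ that marks its cells and its gates. Let $\mathcal K$ be the set of $x\in\mathbb R^d$ whose $(a,b)$ part lies in the convex hull of all routes.

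**Chains.** For each gate $A$, put

$$
\xi_{A,0}=b_A/\sqrt K,\qquad\xi_{A,j}=y_{A,j}\ \ (1\le j<K),\qquad\xi_{A,K}=y_{A,K}/\sqrt K .
$$

For $1\le j\le K$, *link* $j$ of $A$ is the constraint $\xi_{A,j-1}-\xi_{A,j}\le\tau$. For $e\in\{0,1\}$, let $\mathcal L_e$ be the set of points satisfying every link, of every gate, with $j\equiv e\pmod2$. The links defining $\mathcal L_e$ involve disjoint pairs of variables.

**Locks.** For $0\le t<M$, *lock* $t$ is the half-space $\mathcal S_t=\{y_{A_t,K}-s\le\tau\}$. Its *owners* are $\mathcal O_t=A_t\cup A_{t+1}$ if $t<M-1$, and $\mathcal O_{M-1}=\mathcal V$. Each agent owns at most three locks.

**Cost functions.** For a nonempty closed convex set $\mathcal S$, let

$$
E_{\mathcal S}(x)=\int_0^{\mathrm{dist}(x,\mathcal S)}\min\{u,\Lambda\}\,du .
$$

This is the Moreau envelope of $\Lambda\,\mathrm{dist}(\cdot,\mathcal S)$, so it is convex, 1-smooth and $\Lambda$-Lipschitz. Define

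$$
l_i(a)=\beta\sum_Z\Big(\mathbf 1\{i\in Z\}-\frac{|Z|}{8n}\Big)a_Z,
$$

$$
\Psi_i(x)=\frac\nu2\|x\|^2+l_i(a)+E_{\mathcal K}(x)+E_{\mathcal L_{i\bmod2}}(x)+\sum_{t:\,i\in\mathcal O_t}E_{\mathcal S_t}(x),
$$

$$
h_i(x)=\frac{\mu_1r^2}\nu\,\Psi_i(x/r).
$$

The function $h_i$ is $\mu_1$-strongly convex, and its smoothness constant is at most $\mu_1+5\mu_1/\nu\le\bar L$. Since $\|\nabla l_i\|\le2\beta\le\Lambda/2$, its gradient on $B$ has norm at most $\mu_1+6\Lambda\mu_1r/\nu\le1$. Hence $h_i$ is admissible.

### 4.2 Optima of the Valid Functions

Call a probability vector $w$ on $\mathcal V$ *fair* if $w_i\ge1/n$ for every agent outside the true gates. The weights of every valid function are fair. Fix a fair $w$, and write $w(A)=\sum_{i\in A}w_i$ and $l_w=\sum_iw_il_i$.

Put $\Gamma=\beta kn_0/(8n)=64\nu k^2$. The value of $l_w$ at a route of length $\ell$, which we call its *cost*, is

$$
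\beta\sum_{A\text{ on the route}}w(A)\ -\ \Gamma\ell. \tag{4}
$$

**Lemma 4.** *Let $z=(z^a,z^b)$ be a convex combination of routes, and suppose that $l_w(z^a)$ exceeds the least cost of a route by at most $\Gamma/4$. Then some $t\in\{0,\dots,M-1\}$ satisfies*

$$
z^b_{A_t}\ge\frac1{2k}\qquad\text{and}\qquad w(\mathcal O_t)\ge\frac\delta{16}.
$$

*Proof.* Call $t\ge1$ *heavy* if $w(A_t)\ge n_0/(16n)$, which is equivalent to $\beta w(A_t)\ge\Gamma/(2k)$. Let $\ell^*$ be the largest $\ell<M$ for which $I(\ell)$ has no heavy element. It exists because $I(0)$ is empty. Call a route *bad* if it is shorter than $\ell^*$ or uses a false gate. We claim that every bad route costs at least $\Gamma/2$ more than some other route.

By (4), the route of length $\ell^*$ through true gates costs at most $\Gamma(\frac12-\ell^*)$. Every shorter route costs at least $\Gamma(1-\ell^*)$.

Now suppose that a route of length $\ell$ uses a false gate $A$ of group $t$. At least $k/4$ cells of $A$ lie outside $A_t$. Fairness gives

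$$
\beta w(A)\ge\frac{\beta kn_0\,\mathrm{low}(t)}{4n}=2\Gamma\,\mathrm{low}(t).
$$

Delete the gates of all groups $t'\ge t$ from the route. What remains is a route of length $t-\mathrm{low}(t)$. Since $\ell\le t+\mathrm{low}(t)-1$, the length falls by at most $2\,\mathrm{low}(t)-1$. The cost therefore falls by at least $\Gamma$, which proves the claim.

It follows that the routes that are not bad carry at least half of the weight in $z$. Consider such a route, of length $\ell\ge\ell^*$.

**Case (i): $\ell>\ell^*$.** Take the highest bit in which $\ell$ and $\ell^*$ differ, and let $t$ be $\ell$ with all lower bits zeroed. Then $t\in I(\ell)$, so the route contains $A_t$. Also $t>\ell^*$ and $I(t)\setminus\{t\}\subseteq I(\ell^*)$. By maximality of $\ell^*$, the index $t$ is heavy, and hence $w(\mathcal O_t)\ge\delta/16$. At most $H$ indices $t$ arise in this way, one for each bit position.

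**Case (ii): $\ell=\ell^*$.** The route contains $A_{\ell^*}$. If $\ell^*=M-1$, then $w(\mathcal O_{\ell^*})=1$. Otherwise, the argument of Case (i) applied to the length $\ell^*+1$ shows that $\ell^*+1$ is heavy. Again $w(\mathcal O_{\ell^*})\ge\delta/16$.

Thus there are at most $H+1\le k$ indices $t$, each with $w(\mathcal O_t)\ge\delta/16$, such that every route that is not bad contains one of the corresponding gates $A_t$. One of these gates has $z^b_{A_t}\ge1/(2k)$. $\square$

**Lemma 5.** *For every fair $w$, the minimizer $x^*$ of $\sum_iw_i\Psi_i$ over $\mathbb R^d$ satisfies $r\|x^*\|\le1$. If $C_2$ is large enough, its $s$-coordinate is at least*

$$
s_0=\frac{c_0}{k(1+\nu/\delta)},
$$

*where $c_0>0$ is an absolute constant independent of $C_1$ and $C_2$.*

*Proof.* Obtain $\bar P$ from $\sum_iw_i\Psi_i$ by replacing $E_{\mathcal K}$, $E_{\mathcal L_0}$ and $E_{\mathcal L_1}$ with the corresponding functions $\frac12\mathrm{dist}^2$. We first let $x^*$ denote the minimizer of $\bar P$, and show that the two minimizers coincide.

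The true gates contain at most $f/2<n/6$ agents, and each parity class has at least $n/3$ agents. Each parity class therefore has weight at least $1/6$. The normal vector of a link has squared norm at most 2. Consequently, the link terms of $\bar P$ are

$$
\sum_{A,j}\frac{\lambda_j}2(\xi_{A,j-1}-\xi_{A,j}-\tau)_+^2,\qquad\text{with }\lambda_j\ge\frac1{12}.
$$

*The minimizer selects a true gate.* Write $\mathrm{dist}^2(x,\mathcal K)$ as the minimum of $\|a-z^a\|^2+\|b-z^b\|^2$ over convex combinations $z$ of routes. Every such $z$ has $\|z^a\|\le k$ and $\|z^b\|^2\le k$. For fixed $z$, the optimal unused coordinates are zero, and the optimal $a$ is

$$
a=\frac{z^a-\nabla l_w}{1+\nu}. \tag{5}
$$

Up to an additive constant, minimizing over $x$ leaves

$$
\frac{l_w(z^a)+\frac\nu2\|z^a\|^2}{1+\nu}+U(z). \tag{6}
$$

Here $U(z)$ is the minimum over $(b,y,s)$ of $\frac\nu2\|(b,y,s)\|^2+\frac12\|b-z^b\|^2$ plus the link and lock terms.

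The choice $b=z^b$, $\xi_{A,j}=b_A/\sqrt K$ and $s=1$ satisfies all links and locks, and has $\|(b,y,s)\|^2\le3k+1$. Hence $0\le U(z)\le2\nu k$.

From now on let $z$ be the projection of the $(a,b)$ part of $x^*$ onto the convex hull of the routes. This $z$ minimizes (6). Therefore $l_w(z^a)$ exceeds the least cost of a route by at most

$$
\tfrac\nu2k^2+2(1+\nu)\nu k\le13\nu k^2\le\Gamma/4 .
$$

Let $t$ be the index supplied by Lemma 4.

*The two minimizers coincide.* By (5) and the bound $U\le2\nu k$, at $x^*$ we have

$$
\|a\|\le k+\tfrac\Lambda2,\qquad\|a-z^a\|\le\nu k+\tfrac\Lambda2,\qquad\|(b,y,s)\|\le2\sqrt k,
$$

$$
\|b-z^b\|\le2\sqrt{\nu k},\qquad\mathrm{dist}(x^*,\mathcal L_e)\le5\sqrt{\nu k}.
$$

Since $\nu\ge\delta^2$, both $\nu k$ and $\sqrt{\nu k}$ are at most $\nu k/\delta=2^{-11}\Lambda$. So $x^*$ is within distance $\Lambda$ of each of $\mathcal K$, $\mathcal L_0$ and $\mathcal L_1$. The replacement therefore does not change the gradient at $x^*$, and $x^*$ also minimizes $\sum_iw_i\Psi_i$. By (3),

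$$
r\|x^*\|\le3rk+\frac{r\Lambda}2\le2^{-13}+\frac5{12}<1 .
$$

*The chain forces $s$ to be large.* We omit the subscript $A_t$ from $b$, $z^b$, $y$ and $\xi$, and evaluate all variables at $x^*$. Put

$$
\zeta_j=\lambda_j(\xi_{j-1}-\xi_j-\tau)_+,\qquad\psi=w(\mathcal O_t)\min\Big\{\frac\Lambda{\sqrt2},\ \frac{(y_K-s-\tau)_+}2\Big\}.
$$

Stationarity in $s$ says that $\nu s$ equals $\psi$ plus the analogous nonnegative quantities for the other locks. Thus $0\le\psi\le\nu s$. If the minimum defining $\psi$ were $\Lambda/\sqrt2$, then $s\ge\delta\Lambda/(16\sqrt2\,\nu)>64k$, contradicting $s\le2\sqrt k$. Hence

$$
y_K\le s+\tau+32\nu s/\delta. \tag{7}
$$

Stationarity in $y_K$, in $y_j$ for $1\le j<K$, and in $b$ gives, respectively,

$$
\zeta_K=\nu K\xi_K+\sqrt K\psi,\qquad\zeta_j=\zeta_{j+1}+\nu\xi_j,\qquad z^b=(1+\nu)b+\zeta_1/\sqrt K. \tag{8}
$$

Let $Y_j=\max\{0,\xi_j,\dots,\xi_K\}$. By (8), $\zeta_j\le2\nu KY_j+\nu\sqrt Ks$. Also $\xi_{j-1}\le\xi_j+\tau+12\zeta_j$, so

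$$
Y_{j-1}\le(1+24\nu K)Y_j+\tau+12\nu\sqrt Ks .
$$

Since $\nu K^2\le30$, the factor $(1+24\nu K)^K$ is bounded by an absolute constant. Iterating gives

$$
\sqrt KY_0\le C\big((y_K)_++K^{3/2}\tau+s\big).
$$

The last equation of (8) gives $z^b\le(1+3\nu)\sqrt KY_0+\nu s$. Combining these bounds with (7) and Lemma 4, we obtain

$$
\frac1{2k}\le z^b\le C\big((1+\nu/\delta)s+K^2\tau\big).
$$

Finally, $K^2\tau\le2/\sigma$. For large $C_2$ we thus have $CK^2\tau\le1/(4k)$, and the lemma follows. $\square$

### 4.3 The Secret Variable Stays Hidden

A point $x\in B$ *touches* a variable if the corresponding coordinate of $x/r$ exceeds $\tau/2$ in absolute value.

**Lemma 6.** *Let $C_1$ be large enough, and let $d$ exceed a sufficiently large fixed power of $nQ/\epsilon$. Consider an algorithm with budget $Q$ and $T\le M(K-1)$ rounds. With probability at least $3/4$, no output touches $s$.*

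*Proof.* Fix the random choices of the algorithm. Since $\delta\ge\sigma\epsilon$, a point of $B$ touches at most

$$
N_0=\frac4{(r\tau)^2}\le\frac{Ck^2\sigma^2}{\delta^8}\le C\epsilon^{-8}
$$

coordinates. We use two facts.

(a) Condition on the true gates and on the positions of all hidden variables but one. A point determined by this information touches the remaining variable with probability at most $N_0/D$.

(b) If a query touches neither variable of a link or lock, then omitting that link or lock does not change the answer. Indeed, the constraint is satisfied at the query. A lock term then has zero value and zero gradient. For a link, the projection onto $\mathcal L_e$ is unchanged, because the links of $\mathcal L_e$ involve disjoint variables.

We compare the real execution with auxiliary executions that have the same crashes, and in which the budget is also enforced. In execution $\mathcal E$, all locks are omitted. In execution $\mathcal E_t$, for $0\le t<M$, all locks are omitted and, for every $j$, link $j$ of $A_t$ is omitted in the rounds before $\rho_t+j$.

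Call a query in $\mathcal E_t$ *$j$-early* if it is made before round $\rho_t+j$, or is made in that round by an agent $i\not\equiv j\pmod2$. Consider three events.

1. *For every $t$, no query of $\mathcal E$ in rounds $1,\dots,\rho_t$ touches $b_{A_t}$.* This is vacuous for $t=0$. Without locks, the functions do not depend on the true gates, so these queries are independent of $A_t$. The event fails with probability at most $MnQN_0\exp(-k/8)$.

2. *For all $t$ and $j$, no $j$-early query of $\mathcal E_t$ touches $y_{A_t,j}$.* The position of this variable affects answers only through links $j$ and $j+1$ of $A_t$. It can first do so in round $\rho_t+j$, and in that round only at agents $i\equiv j$. Messages are sent after the queries of a round, so the $j$-early queries do not depend on this position. By (a), the event fails with probability at most $MKnQN_0/D$.

3. *No query or output of $\mathcal E$ touches $s$.* This execution does not depend on the position of $s$. By (a), the event fails with probability at most $2nQN_0/D$.

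We have $M\le n$ and $K\le2/\epsilon$, and the number of variables is polynomial in $nQ/\epsilon$. With $C_1$ and $d$ as in the statement, all three events hold with probability at least $3/4$. Assume that they do.

We first show, by induction on the queries, that $\mathcal E_t$ and $\mathcal E$ coincide. Suppose they agree up to a query made by agent $i$ in round $\rho$. Let $j$ be a link of $A_t$ that agent $i$ holds in $\mathcal E$ but that is currently omitted in $\mathcal E_t$. Then $i\equiv j$ and $\rho<\rho_t+j$, so the query is $j$-early. If $j\ge2$, it is also $(j-1)$-early. If $j=1$, it does not touch $b_{A_t}$, by the first event. In both cases it touches neither variable of the link, and (b) shows that the answers agree.

Taking $j=K$ in the second event, we conclude that no query of $\mathcal E$ touches $y_{A_t,K}$ up to and including round $\rho_t+K-1=\rho_{t+1}$. The owners of lock $t$ make no later query. For $t<M-1$ they have crashed, and for $t=M-1$ the execution has ended.

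By the third event and (b), restoring the locks changes no answer. The real execution therefore coincides with $\mathcal E$, and no output touches $s$. $\square$

### 4.4 The Lower Bound

**Theorem 2.** *There are absolute constants $c_*,C_*>0$ with the following property. Suppose that*

$$
d\ge(nQ/\epsilon)^{C_*}\qquad\text{and}\qquad1\le T\le\frac{c_*\,T^*}{\ln^{10}(nQ/\epsilon)} .
$$

*For every randomized algorithm with budget $Q$ and $T$ rounds, there are admissible functions and a pattern of at most $f$ crashes such that, with probability at least $3/4$, no agent outputs an $\epsilon$-optimum of a valid function.*

*This remains true if every convex combination of the $h_i$ that gives weight at least $1/n$ to each agent of $\mathcal N$ is counted as valid.*

*Proof.* If $\delta>\frac12$, then $1/\Delta<2\sigma$, and (1) gives $T^*\le4\sigma^2$. For small $c_*$, no $T$ then satisfies the hypothesis. Assume therefore that $\delta\le\frac12$.

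By maximality of $H$, we have $M>f/(2k^2n_0)$. Also $n_0\le2\sigma\max\{1,n\Delta\}$, so

$$
M\ge\max\Big\{1,\frac m{4\sigma k^2}\Big\}\ge\frac{1+m}{8\sigma k^2}.
$$

By (1) and (3), $\nu\le10\sigma^2/\kappa$, and hence $K-1\ge\sqrt\kappa/(4\sigma)$. For small $c_*$, it follows that

$$
M(K-1)\ge\frac{T^*}{32\,C_2^2k^{10}}\ge T .
$$

By Lemma 6 and averaging, there is a fixed instance on which, with probability at least $3/4$, no output touches $s$.

Let $\tilde x$ be an output that does not touch $s$, let $w$ be any fair vector, and let $p=\sum_iw_ih_i$. By Lemma 5, the minimizer of $p$ on $B$ is $rx^*$, whose $s$-coordinate is at least $rs_0$. For large $C_2$ we have $\tau\le c_0\delta/(6k)\le s_0$. Hence $\|\tilde x-rx^*\|\ge rs_0/2$, and strong convexity gives

$$
p(\tilde x)-\min_Bp\ \ge\ \frac{\mu_1r^2s_0^2}8\ \ge\ \frac{c\,\delta^2}{k^4\mu_1(1+\nu/\delta)^2}.
$$

Using $\mu_1\le\sigma\bar\mu$, $\delta=\sigma\Delta$ and (1), we have

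$$
1+\frac\nu\delta\le2+\frac{10}{\kappa\Delta}\le\frac{12\Delta}\eta .
$$

Therefore

$$
p(\tilde x)-\min_Bp\ \ge\ \frac{c\,\sigma\eta^2}{k^4\bar\mu}=c\,C_2\,\epsilon,
$$

which exceeds $\epsilon$ for large $C_2$. $\square$

**Corollary 1.** *Let $Q$ be a sufficiently large fixed power of $n/\epsilon$, and let $d\ge(nQ/\epsilon)^{C_*}$. Up to factors polylogarithmic in $n/\epsilon$, the round complexity of Problem 1 with budget $Q$ is*

- *$T^*$ for randomized algorithms that succeed with probability $2/3$;*
- *$T^*+f$ for deterministic algorithms.*

*Proof.* The first statement combines Theorems 1 and 2.

For the second, we use the classical results on synchronous consensus with $f$ crashes [10, Chapter 6]. Flooding for $f+1$ rounds yields agreement on the input of some agent. For $n\ge f+2$, no deterministic algorithm solves binary consensus in fewer than $f+1$ rounds, even if the output is constrained only when all inputs are equal.

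Replacing Step 5 by flooding gives the upper bound. For the lower bound, let $u$ be a unit vector, and give an agent with input $v_i\in\{-1,1\}$ the admissible cost $\frac14\|x-v_iu\|^2$. If all inputs equal $v$, then every $\epsilon$-optimum $\tilde x$ satisfies $v\langle u,\tilde x\rangle>0$. A solution of Problem 1 therefore solves binary consensus, and needs $f+1$ rounds. Theorem 2 supplies the other term. $\square$

## 5 Discussion and Conclusion

The two theorems use opposite notions of validity. Algorithm 1 optimizes the plain average over a set of agents that contains all survivors. Theorem 2 allows any weights that are at least $1/n$ on the survivors. Every validity condition between these two therefore has the same round complexity, up to polylogarithmic factors.

The cost of crashes is invisible in the scalar setting of [15]. When $d=1$, an agent can bisect $[-1,1]$ according to the sign of the average subgradient it receives. After $O(\log(1/\epsilon))$ rounds it holds an interval $[u,v]$ of length at most $\epsilon$. Some valid function $p$ has a minimizer in $[u,1]$. If none of the minimizers of $p$ lies in $[u,v]$, then $v<1$ and $p$ has a negative subgradient at $v$, while the valid function observed at $v$ has a nonnegative one. Valid functions form a convex set, so a valid mixture of the two is minimized at $v$. In either case $u$ is an $\epsilon$-optimum of a valid function, whatever $f$ is, and Step 5 then gives agreement.

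Some restriction on the budget is also necessary. With exponentially many queries, an agent can run AGM in parallel for every subset of $\mathcal V$, and keep a run whose subset contains all final responders and answered every poll. This takes only $O(\sqrt\kappa\log(1/\epsilon))$ rounds.

Our bounds do not determine the complexity in intermediate dimensions, or the exact logarithmic factors. They also leave open whether the optimal rates can be attained with only one broadcast vector per agent in each round and no stored gradients, in the manner of the second algorithm of [15].

# Appendices

## A Proof of Lemma 1

The case $L\le1/\epsilon$ is immediate. Otherwise, let $\tilde h(x)$ be the minimum in the definition of $\hat h_i$, and let $u(x)$ attain it. The Moreau envelope $\tilde h$ is convex and $(1/\epsilon)$-smooth, with gradient $(x-u(x))/\epsilon$ [2, Chapter 6]. If $\mu>0$, its conjugate is $(1/\mu+\epsilon)$-smooth. Hence $\tilde h$ is strongly convex with parameter $\mu/(1+\epsilon\mu)\ge\mu/2$.

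Let $x\in B$. Since $h_i$ is 1-Lipschitz,

$$
h_i(x)-\epsilon/2\le\tilde h(x)\le h_i(x).
$$

The inner objective is $(1/\epsilon)$-strongly convex. Comparing its values at $x$ and $u(x)$ gives

$$
\|x-u(x)\|^2/\epsilon\le h_i(x)-h_i(u(x))\le\|x-u(x)\| .
$$

Thus $\|\nabla\tilde h(x)\|\le1$. Adding $\frac\epsilon4\|x\|^2$ yields the stated properties of $\hat h_i$.

The inner objective is also $(1+2/\epsilon)$-Lipschitz on $B$. The projected subgradient method therefore finds $u(x)$ within distance $\epsilon^2/30\le\epsilon\Delta/30$ using $\mathrm{poly}(1/\epsilon)$ queries. This determines the gradient within $\Delta/30$. $\square$

## B Proof of Lemma 2

Let $\lambda=\bar\mu/2$, so that $P$ is $\lambda$-strongly convex and $(\lambda/\theta^2)$-smooth. Let $x^*$ minimize $P$ on $X$, and put

$$
\Phi=P(x)-P(x^*)+\tfrac\lambda2\|z-x^*\|^2 .
$$

Consider one iteration. Let $v=(1-\theta)z+\theta y$ and $l(u)=P(y)+\langle\nabla P(y),u-y\rangle$. Then $y=(1-\theta)x+\theta v$, so $x^+-y=\theta(z^+-v)$. Smoothness and convexity give

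$$
P(x^+)\le(1-\theta)P(x)+\theta\,l(z^+)+\tfrac\lambda2\|z^+-v\|^2 .
$$

The point $z^+$ minimizes the $\lambda$-strongly convex function $\theta\langle g,u\rangle+\frac\lambda2\|u-v\|^2$ over $X$. Therefore

$$
\theta\,l(z^+)+\tfrac\lambda2\|z^+-v\|^2\le\theta\,l(x^*)+\tfrac\lambda2\|x^*-v\|^2-\tfrac\lambda2\|x^*-z^+\|^2+\theta\chi\|z^+-x^*\| .
$$

We also have

$$
\|x^*-v\|^2\le(1-\theta)\|x^*-z\|^2+\theta\|x^*-y\|^2,\qquad l(x^*)+\tfrac\lambda2\|x^*-y\|^2\le P(x^*).
$$

Combining these four inequalities gives

$$
\Phi^+\le(1-\theta)\Phi+\theta\chi\|z^+-x^*\|\le(1-\theta)\Phi+\frac{\theta\chi^2}\lambda+\frac\theta2\Phi^+ .
$$

After rearranging,

$$
\Phi^+-\frac{2\chi^2}\lambda\le\frac{1-\theta}{1-\theta/2}\Big(\Phi-\frac{2\chi^2}\lambda\Big).
$$

The ratio on the right lies between 0 and $\exp(-\theta/2)$, and initially $\Phi\le5$. After $J$ iterations,

$$
\Phi\le\frac{4\chi^2}{\bar\mu}+5\exp(-\theta J/2)\le\frac{4\chi^2}{\bar\mu}+\frac\epsilon{100}.\qquad\square
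$$
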